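\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\LARGE\bf Indivisible Vehicles Can Need Unbounded Link Storage to Reach Nominal Capacity:\\ Logarithmic and Square-Root Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fluid traffic network with metered origins, every demand below the link capacities can be served without storing traffic on the links. We show that for indivisible vehicles no fixed storage per link restores this property, even under centralized control. Our examples are corridors of identical merge-diverge sections, with fixed routes, at most $m$ links and load $1-\eps$. For one demand, every stabilizing policy needs storage $\Omega(\log\min\{m,1/\eps\})$ per link. For another, storage 9 suffices if vehicles may overtake freely, whereas first-in-first-out or proportional discharging needs $\Omega(\sqrt{\min\{m,1/\eps\}})$. The latter bound extends to policies with limited overtaking. For those policies it is tight up to a factor $O(\log^2(m/\eps))$ over all networks with bounded capacity ratios. The logarithmic bound also gives store-and-forward packet routing instances, with congestion $\mathsf C$ and dilation $\mathsf D$, that take $\mathsf C+\Omega(\mathsf D\log\mathsf D)$ steps even with unlimited buffers.
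\end{abstract}

\section{Introduction}

Roads and air routes carry the traffic of many origin-destination pairs over the same links, and each link holds only finitely many vehicles. Queues can stay bounded only if the mean demand on each link is within its capacity. A basic question is whether the strict form of this requirement, the \emph{nominal condition}, is also enough.

Jin and Wen \cite{jw} studied two stochastic fluid flows that merge, share a link and then diverge. They concluded that the nominal condition is enough, and that the discharging rule at the diverge has no bearing on stability. They illustrated their results with platoons, and suggested a discrete-state extension for air traffic. For a fluid, the first conclusion extends to any network whose origins can be metered, since each flow can be released at a constant rate. Aircraft and unsplittable platoons must instead be released one at a time.

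Consider, therefore, many copies of the merge-diverge network of \cite{jw} in series, used by indivisible vehicles. An ordering of the vehicles that keeps both branches of one diverge busy may starve a branch further downstream. The operator can reorder the vehicles on the way, but this takes storage. In this paper, we ask how much.

Our main contributions are the following worst-case bounds, for fixed routes, at most $m$ links and load $1-\eps$. Theorem~\ref{thm1} shows that the discharging rule can be decisive. On the same corridor and with the same demand, storage 9 suffices with free overtaking, while first-in-first-out (FIFO) or proportional discharging needs storage $\Omega(\sqrt{\min\{m,1/\eps\}})$. Theorem~\ref{thm2} shows that no rule makes a fixed storage sufficient on all corridors: some demands force every policy to use $\Omega(\log\min\{m,1/\eps\})$. It also rules out a general bound of the form $\mathsf C+O(\mathsf D)$ for packet routing. Theorem~\ref{thm3} gives upper bounds for general networks. With limited overtaking and bounded capacity ratios, they match the square-root bound up to a factor $O(\log^2(m/\eps))$.

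The closest earlier work concerns packet routing. Leighton, Maggs and Rao \cite{lmr} found schedules of length $O(\mathsf C+\mathsf D)$ with constant buffers, which secures a constant fraction of capacity. Andrews et al.\ \cite{andrews} obtained constant buffers at any fixed load below one. Scheideler \cite[Ch.~6]{sch} obtained length $(1+o(1))\mathsf C$ with buffers $O(\mathsf C/\mathsf D)$ when $\mathsf C\gg\mathsf D$. Our results show that buffers must grow as the load tends to one. The strongest lower bound on schedule length known to us is $1.00001(\mathsf C+\mathsf D)$, due to Rothvo\ss\ \cite{roth}; in his instances the excess over $\mathsf C$ is $O(\mathsf D)$. Superlinear bounds for job shops \cite{fs} rely on unequal processing times. Buffer lower bounds for adversarial traffic \cite{mpr} rely on injections that the operator cannot postpone, whereas our operator has unlimited waiting room at the origins. Like \cite{roth}, we choose routes at random and take a union bound. Our union bound runs over sparse approximations of vehicle counts, obtained by Maurey's sampling method \cite{pisier}, and we apply it at many time scales at once.

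Section~\ref{sec2} introduces the model and proves the square-root bound. Section~\ref{sec3} proves the logarithmic bound, and Section~\ref{sec4} the upper bounds. Section~\ref{sec5} works through a small example, and Section~\ref{sec6} concludes.

\section{Analysis of the discharging rule}\label{sec2}

In this section, we build a family of demands on a corridor and use it to separate free overtaking from the usual discharging rules. The constants $c,c_0,C,C_1,\ldots$, and those implicit in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. Throughout, $0<\eps<1/2$.

\subsection{Model and main result}

A network has $m$ links and finitely many traffic \emph{classes}. Each class $r$ follows a fixed route of distinct links. As in \cite{jw}, its inflow is a two-state Markov process with mean $\bar a_r>0$. Whenever the cumulative inflow passes an integer, one vehicle joins an unbounded origin queue $Q_r$. Our lower bounds use only the long-run arrival rates, so they hold for perfectly regular arrivals too.

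Link $e$ has a \emph{capacity} $F_e$: it serves one vehicle at a time, and a service takes time $1/F_e$. A vehicle may wait in the link before and after its service, and it enters the next link at the moment it leaves. No link may hold more than $\Theta$ vehicles, where the integer $\Theta\ge1$ is the \emph{storage}. The links are initially empty. The demand has \emph{load} $\max_e F_e^{-1}\sum_{r\text{ uses }e}\bar a_r$.

A \emph{policy} decides all movements. It may use full information and may hold vehicles back. It is \emph{stabilizing} if
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E\Big[\sum_rQ_r(s)\Big]ds<\infty .
\]

One vehicle \emph{overtakes} another in a link if it enters later and leaves earlier. Let $O_{re}(t)$ count the times that class $r$ vehicles have been overtaken in link $e$ by time $t$. We call a policy \emph{fair} if
\[
\limsup_{t\to\infty}O_{re}(t)/t\le\Theta\bar a_r\quad\text{a.s., for all }r,e.
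\]
That is, the vehicles of each class are overtaken at most $\Theta$ times per link on average. Every policy with FIFO links is fair.

The discrete form of the \emph{proportional} rule of \cite{jw} draws the next vehicle to leave a link uniformly from those present. Every policy obeying this rule is also fair. Indeed, a draw made with $q_r$ class $r$ vehicles present adds at most $q_r$ to $O_{re}$, and selects class $r$ with probability at least $q_r/\Theta$. Fairness follows from the strong law for martingales with bounded increments.

A \emph{section} is a common link of capacity 2 that diverges into a left and a right branch, each of capacity 1. A \emph{corridor} is a series of sections in which the two branches of each section merge into the next common link.

\begin{Theorem}\label{thm1}
For every $m\ge3$ and $\eps$, there are a corridor with at most $m$ links and a demand of load $1-\eps$ such that
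\begin{itemize}
\item[(i)] some policy is stabilizing with $\Theta=9$;
\item[(ii)] every fair stabilizing policy needs $\Theta\ge c\sqrt{\min\{m,1/\eps\}}$.
\end{itemize}
\end{Theorem}

Thus a FIFO corridor with storage $\Theta$ and $O(\Theta^2)$ links can lose a fraction $\Omega(\Theta^{-2})$ of its nominal throughput for a given traffic mix, however its merges and origins are controlled.

\subsection{Proof of Theorem~\ref{thm1}}

First, we reduce stability to a deterministic question. A \emph{schedule} of length $T$ moves finitely many vehicles along their entire routes during $[0,T]$, respecting capacity and storage. Its \emph{rate} for a class is the number of vehicles of that class divided by $T$.

\begin{Lemma}\label{lem1}
(a) If a convex combination of rate vectors of schedules exceeds $\bar a$ in every coordinate, then there is a stabilizing policy. Any bound that these schedules obey on the number of times a vehicle is overtaken in a link also holds for the policy.

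(b) If some policy stabilizes $\bar a=(1-\eps)a$, then some schedule has rates between $(1-2\eps)a$ and $a$. If the policy is fair, we may also require $O_{re}(T)\le\Theta a_rT$ for all $r,e$.
\end{Lemma}

\emph{Proof:}
(a) Concatenate copies of the schedules into one schedule, of length $T$, with $N_r>\bar a_rT$ places for each class $r$. Repeat it forever, filling the places with vehicles that are waiting at the start of the period. Vacant places violate no constraint. At the starts of periods, each origin queue obeys $Q'=(Q-N_r)_++(\text{arrivals in the period})$. Time averages of a finite irreducible Markov chain have exponentially small deviation probabilities, so these queues have bounded expectation.

(b) By Fatou's lemma, $\liminf_t\sum_rQ_r(t)/t=0$ almost surely. Fix a sample path on which this holds, the arrival rates converge and, if applicable, the fairness inequalities hold. Stop at a large time $T$ with $\sum_rQ_r(T)/T$ small, and delete all vehicles that have not finished.
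\QED

\begin{Lemma}\label{lem2}
Suppose that at most $F_e|I|+\Delta$ vehicles enter link $e$ in any closed time interval $I$. If they are served in order of entry, each finishes within time $\Delta/F_e$ of entering.
\end{Lemma}

\emph{Proof:}
A vehicle entering at time $t$, in a busy period that began at $s$, finishes by $s+(F_e(t-s)+\Delta)/F_e$.
\QED

Second, we construct the demands. We specify rates $a$ that saturate every link, and take $\bar a=(1-\eps)a$.

\medskip\noindent\emph{Types and stages.}
Traffic is divided into \emph{types} $\sigma$, whose rates $a_\sigma$ sum to 2. Each type consists of two classes of rate $a_\sigma/2$, labeled left and right. Every class travels the whole corridor. Sections are paired into \emph{stages}, and stage $j$ is described by numbers $x_{\sigma j}\in\{-1,0,1\}$. In the two sections of the stage, a vehicle goes left and then right if $x_{\sigma j}=1$, goes right and then left if $x_{\sigma j}=-1$, and follows its label twice if $x_{\sigma j}=0$. All our stages satisfy $\sum_\sigma a_\sigma x_{\sigma j}=0$, so every branch carries rate exactly 1.

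\medskip\noindent\emph{Streams and groups.}
Fix an integer $J\ge1$. There are $J+1$ \emph{streams}. Stream $g\le J$ has rate $2^{1-g}$, and stream $J+1$ has rate $2^{1-J}$. A stream is either a single type or a \emph{group}. A group of \emph{size} $M$ consists of $2M$ types of equal rate, named $(\alpha,i)$ and $(\beta,i)$ for $i\in\mathbb Z/M\mathbb Z$.

\medskip\noindent\emph{Two kinds of stage.}
\begin{itemize}
\item In \emph{calibration stage} $g\in\{1,\ldots,J\}$, stream $g$ has $x=1$, higher-numbered streams have $x=-1$, and lower-numbered streams have $x=0$.
\item In the $\nu$-th \emph{test stage}, each group gives $(\alpha,i)$ the value $\xi_{i\nu}$ and gives $(\beta,i+\nu)$ the value $-\xi_{i\nu}$. The signs $\xi_{i\nu}\in\{-1,1\}$ are uniform and independent over all $i$, $\nu$ and groups. Streams that are not groups have $x=0$.
\end{itemize}
The corridor consists of \emph{rounds}. A round has the $J$ calibration stages followed by $J$ test stages. We stop after $\ell\ge J$ test stages, so there are at most $3\ell$ stages and at most $18\ell$ links.

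\medskip
Third, we record what near-saturation implies. Take a schedule with rates between $(1-2\eps)a$ and $a$, and repeat it periodically. A vehicle passes \emph{checkpoint} $j$ when it finishes service on the first branch that it uses in stage $j$. It passes a final checkpoint when it finishes service on the last branch of its route. Let $z_j$ be the time-average number of vehicles between checkpoint $j$ and the next one. Put $Z=\sum_jz_j$, and let $\zeta_j$ be the sum of the $z$'s over the round containing $j$.

Fix $t>0$ and choose $s$ uniformly in one period. Let $n_{\sigma j}$ be the number of type $\sigma$ vehicles that pass checkpoint $j$ during $(s,s+t]$. Expectations of these counts are taken over $s$.

\begin{Lemma}\label{lem3}
For every stage $j$ and every stream $S$ of rate $\delta$,
\begin{align}
\E\Big|\sum_\sigma x_{\sigma j}n_{\sigma j}\Big|&\le4\eps t+4+2z_j,\label{bal}\\
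\E\Big|\sum_{\sigma\in S}n_{\sigma j}-\delta t\Big|&\le8(\eps t+1+\zeta_j).\label{cal}
\end{align}
Moreover, if $Z_S$ is the part of $Z$ contributed by $S$, then
\begin{align}
\E\sum_j\sum_{\sigma\in S}|n_{\sigma,j+1}-n_{\sigma j}|\le2Z_S.\label{var}
\end{align}
\end{Lemma}

\emph{Proof:}
The counts of a class at two places differ by at most the number of its vehicles between those places at time $s$, plus that number at time $s+t$. This gives \eqref{var}.

The number $N$ of services completed on a branch during the window satisfies $N\le t+1$ and $\E N\ge(1-2\eps)t$. Hence $\E|N-t|\le2\eps t+2$. Subtract the counts on the two left branches of stage $j$. If every class had the same count in both sections, the result would be $\sum_\sigma x_{\sigma j}n_{\sigma j}$. The correction has expected absolute value at most $2z_j$, which gives \eqref{bal}.

Let $R_g$ be the total count of streams $g,\ldots,J+1$ at checkpoint $j$, minus $2^{2-g}t$. Put $B=4(\eps t+1+\zeta_j)$. Adding the counts on two parallel branches gives $\E|R_1|\le B$. Apply \eqref{bal} to calibration stage $g$ of the same round, and replace its counts by those at checkpoint $j$, at an expected cost of at most $2\zeta_j$. This gives $\E|R_g-2R_{g+1}|\le B$. By induction, $\E|R_g|\le B$ for all $g$. The deviation in \eqref{cal} is $R_g-R_{g+1}$ or $R_{J+1}$, so its expected absolute value is at most $2B$.
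\QED

Fourth, we prove the main estimate. In a window containing about $M$ vehicles of a group of size $M$, the average count per type is about $1/2$. The counts are integers, so they cannot be nearly equal. The next result says that such counts cannot balance many test stages unless counts change substantially along the corridor. By \eqref{var}, this requires stored vehicles. Theorem~\ref{thm1} uses only one group; the others are needed in Section~\ref{sec3}.

\begin{Proposition}\label{prp1}
There are constants $c_0>0$ and $M_0$, and a power of two $A$, with the following property. Let $M\ge M_0$ be a power of two. Suppose that the groups are indexed by integers $d$ with $|d|\le\log_2M$, including $d=0$, and that group $d$ has size $64^dM$. Take $L=AM$ consecutive test stages and number them $1,\ldots,L$. With probability at least $1-\exp(-M)$ over the signs, every array $(n_{\sigma j})$ of nonnegative integers satisfies
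\begin{align}
c_0M\le\frac1{\sqrt M}\sum_{j=1}^L\Big|\sum_\sigma x_{\sigma j}n_{\sigma j}\Big|
+|\mu_0-M|+\sum_d2^{-|d|}V_d+\sum_{d>0}4^d\mu_d,\label{key}
\end{align}
where
\[
\mu_d=\frac1L\sum_{\sigma\in\text{group }d}\ \sum_{j=1}^Ln_{\sigma j},\qquad
V_d=\sum_{\sigma\in\text{group }d}\ \sum_{j=1}^{L-1}|n_{\sigma,j+1}-n_{\sigma j}|.
\]
\end{Proposition}

\emph{Proof:}
Let $\eta\le48^{-2}$ be a small constant, fixed at the end. We may assume $|\mu_0-M|\le M/4$ and $V_0\le\eta M$, since otherwise \eqref{key} holds for any $c_0\le\eta$. Put $b_\sigma=n_{\sigma1}$ for $\sigma$ in group 0. Then
\begin{align}
M/2\le\sum_\sigma b_\sigma\le3M/2.\label{btotal}
\end{align}
Let $Y\in\mathbb R^L$ have coordinates $Y_j=\sum_\sigma x_{\sigma j}n_{\sigma j}$.

\emph{Step 1: sparse approximation.}
We use the Haar basis of $\mathbb R^L$. Level $u=0$ is the constant function 1. Level $u\ge1$ has one function for each dyadic interval of length $2^{1-u}L\ge2$, equal to $1$ and $-1$ on its two halves and $0$ elsewhere. Expand the rows $(n_{\sigma j}-b_\sigma)_j$ of group 0, and the rows $(n_{\sigma j})_j$ of the other groups, in this basis.

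Let $v_{du}$ be the sum of the absolute coefficients of group $d$ at level $u$. A coefficient at a level $u\ge1$ is bounded by the variation of the row on the support. Any coefficient is bounded by the mean absolute value of the row on the support. The mean of a row differs from its first entry by at most its variation. Therefore
\begin{align}
v_{0u}\le\eta M\ \ (u\ge0),\qquad v_{du}\le V_d\ \ (u\ge1),\qquad v_{du}\le2^u\mu_d\ \ (d>0).\label{mass}
\end{align}

For a type $\sigma$ in group $d$ and a Haar function $h$ of level $u$, call $(x_{\sigma j}h_j)_j$ an \emph{atom} of family $(d,u)$. Its Euclidean norm is at most $R_u=\sqrt{2L}\,2^{-u/2}$. The expansion writes $Y$ as $(\sum_\sigma b_\sigma x_{\sigma j})_j$ plus a combination of atoms.

Maurey's argument applies to each family. A combination whose absolute coefficients sum to at most $v$ is the mean of a random vector of the form $0$ or $\pm v\cdot(\text{atom})$. An average of $p$ independent copies has variance at most $v^2R_u^2/p$. Hence some such average lies within distance $vR_u/\sqrt p$ of the combination.

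Keep exactly the families with $d<0$ and $u\le3|d|$. Together they contain at most $\sum_{d<0}2\cdot64^dM\cdot8^{|d|}\le M$ atoms. Approximate every other family by an average of
\[
p_{du}=\lceil M/q^4\rceil\text{ terms},\qquad q=1+|d|+u,
\]
using $v=\eta M$ if $d=0$ and $v=v_{du}$ otherwise. Since $q\le1+\log_2(AM^2)$, we have $p_{du}\le2M/q^4$ once $M_0$ is large in terms of $A$. We obtain
\[
Y=X+y+w,\qquad X_j=\sum_{\sigma\in\text{group }0}x_{\sigma j}\hat n_{\sigma j}.
\]
Here $\hat n$ is $b$ plus the sampled Haar terms of group 0, the vector $y$ lies in the span $U$ of the kept and sampled atoms of the other groups, and $w$ is the error.

Family $(d,u)$ contributes at most $\sqrt{2A}\,q^22^{-u/2}v$ to $\|w\|_2$. For $d\ne0$, use the second bound in \eqref{mass} when $u>3|d|$, and the third when $d>0$ and $u\le3d$. Summing over $u$, and using $\|w\|_1\le\sqrt L\|w\|_2$, gives
\begin{align}
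\|w\|_1\le CA\sqrt M\Big(\eta M+\sum_{d\ne0}2^{-|d|}V_d+\sum_{d>0}4^d\mu_d\Big).\label{err}
\end{align}

We now count the possible approximations. By \eqref{btotal}, there are at most $2^{4M}$ choices of $b$. In family $(d,u)$ we choose a multiset of $p_{du}$ terms from at most $64^qM$ possibilities. Since $p_{du}\ge M/q^4$, there are $\exp(O(qp_{du}))$ such multisets. Each value of $q$ occurs for at most $2q$ families, so $\sum qp_{du}=O(M)$. Thus there are at most $\exp(C_1M)$ pairs $(\hat n,U)$, and $\dim U\le C_1M$. We take $C_1$ to be an integer. Neither $C$ nor $C_1$ depends on $A$ or $\eta$.

Condition on the signs of all groups other than 0. This fixes the list of possible pairs, and the signs of group 0 remain independent.

\emph{Step 2: many coordinates of $X$ fluctuate.}
Fix an array $\hat n$ in the list. Let $G_j$ be the sum of $|b_\sigma-b_{\sigma'}|$ over the $M$ pairs of group 0 that receive opposite values $\pm\xi_{i\nu}$ in test stage $j$. Over the $L$ stages, each $\alpha$-type is paired equally often with each $\beta$-type.

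Put $\theta=\sum_\sigma b_\sigma/(2M)\in[1/4,3/4]$. One of the two sides, $\alpha$ or $\beta$, has mean at most $\theta$. By integrality, at least a fraction $1-\theta$ of its entries are zero. The other side has mean at least $\theta$. Hence the average of $G_j$ is at least $\theta(1-\theta)M\ge3M/16$. Since $G_j\le3M/2$, at least $L/24$ stages have $G_j\ge M/8$.

The support sizes of the Haar functions give
\[
\frac1L\sum_j\sum_\sigma|\hat n_{\sigma j}-b_\sigma|\le\eta M\Big(1+\sum_{u\ge1}2^{1-u}\Big)\le3\eta M.
\]
So at most $48\eta L\le L/48$ stages have $\sum_\sigma|\hat n_{\sigma j}-b_\sigma|>M/16$. In at least $L/48$ stages, therefore, $X_j$ is a combination of $M$ independent signs whose absolute coefficients sum to at least $M/16$. In these stages its standard deviation is at least $\sqrt M/16$.

Fix $\omega\in\{-1,1\}^L$. A combination of independent signs is symmetric, and its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, each of the above stages satisfies
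\begin{align}
\omega_jX_j\ge\sqrt M/32\label{large}
\end{align}
with probability at least $3/32$. These events are independent. By Chernoff's bound, \eqref{large} holds in at least $L/1024$ stages, except with probability at most $\exp(-L/4096)$.

\emph{Step 3: union bound.}
Give zero the sign $+1$. The sets $\{j:y_j\ge0\}$, $y\in U$, have VC dimension at most $\dim U$. For $A\ge C_1$, Sauer's lemma \cite{sauer} therefore bounds the number of sign vectors of $U$ by $\sum_{i\le C_1M}\binom Li\le(3A)^{C_1M}$. Apply Step 2 to every pair $(\hat n,U)$ and every sign vector $\omega$ of $U$. The total failure probability is at most
\[
\exp\big(C_1M+C_1M\log(3A)-AM/4096\big)\le\exp(-M)
\]
if $A$ is large. Outside this event, take $\omega$ to be the sign vector of $y$. In a stage satisfying \eqref{large}, $X_j$ and $y_j$ cannot cancel. Thus
\[
\|Y\|_1+\|w\|_1\ge\|X+y\|_1\ge2^{-15}AM^{3/2}.
\]
Choose $\eta$ with $C\eta\le2^{-16}$. Then \eqref{err} yields \eqref{key}.
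\QED

\emph{Proof of Theorem~\ref{thm1}:}
Let $\gamma>0$ be a small constant. Let $M=4^{J-1}$ be the largest power of four with $18AM\le m$ and $\eps M\le\gamma$. If there is no such $M\ge M_0$, then $\min\{m,1/\eps\}$ is bounded. In that case, one section with one class on each branch proves the theorem for small $c$.

Otherwise, let stream $J+1$ be the only group, with size $M$. Its rate is $\delta=M^{-1/2}$. Use $\ell=AM$ test stages, and fix signs for which Proposition~\ref{prp1} holds.

(ii) Suppose that a fair policy is stabilizing with $\Theta\le\gamma\sqrt M$. Take the schedule from Lemma~\ref{lem1}(b). Each link is idle for at most a fraction $2\eps$ of the time.

Consider the stay of a group vehicle in a link. Any vehicle served during that stay is present at its start, is present just before its end, or overtakes the group vehicle. The first two kinds number at most $2\Theta$, and each service takes time at most 1. Any idle moment is shared by at most $\Theta$ vehicles. Hence the time-average number of group vehicles in the link is at most
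\[
2\Theta\delta+\Theta\delta+2\eps\Theta=O(\gamma).
\]
The group therefore contributes $O(\gamma M)$ to $Z$.

Take windows of length $t=M/\delta=M^{3/2}$. Both $\eps t$ and $1$ are at most $\gamma\sqrt M$. Also $z_j\le8\Theta$ and $\zeta_j\le16J\Theta$. By \eqref{bal}, \eqref{cal} and \eqref{var}, respectively, each of the first three terms on the right of \eqref{key} has expectation $O(\gamma M)$. The fourth term is absent. This is a contradiction for small $\gamma$. Hence $\Theta>\gamma\sqrt M=\Omega(\sqrt{\min\{m,1/\eps\}})$.

(i) Release a vehicle in each \emph{slot} $v=0,1,2,\ldots$, at time $v/2$. Assign it to stream $g\le J$ if $v$ is an odd multiple of $2^{g-1}$. Label it left or right according as the binary digit sum of $v$ is even or odd. These labels form the Thue--Morse sequence. Written as signs, they sum to at most 2 in absolute value over any run of consecutive slots, because slots $2i$ and $2i+1$ cancel. The same holds over consecutive multiples of a power of two, because doubling preserves the digit sum.

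The remaining slots are multiples of $2^J$. Give slot $2^J(2i)$ to type $(\alpha,i)$ and slot $2^J(2i+1)$ to type $(\beta,i)$, with $i$ read modulo $M$. The two classes of such a type have the same route and use its slots alternately. Every class now has its saturating rate.

Let every vehicle stay 4 time units in every link, with one exception. In the first common link of each test stage, an $\alpha$-vehicle stays an extra $2^J$ time units. This moves it into the next $\alpha$-slot. In the $\nu$-th test stage, $(\alpha,i)$ therefore occupies the group slot just before that of $(\beta,i+\nu)$, and these two vehicles take opposite branches. Some early $\alpha$-slots become vacant. For upper bounds on counts, we may regard them as filled.

Over any run of slots, the numbers taking the left and right branches of a section differ by at most 6. Indeed, the slots with $x=0$ are the non-multiples of a power of two, and contribute at most 4. The other slots alternate between the branches in a calibration stage, and cancel in consecutive pairs in a test stage.

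Thus every link satisfies Lemma~\ref{lem2} with $\Delta=4$, and all services fit within the stays. A link holds at most 8 vehicles on their ordinary stay and one on its extra stay. Truncating after many slots gives schedules with rates tending to $a$, and Lemma~\ref{lem1}(a) applies.
\QED

\section{Analysis of unrestricted discharging}\label{sec3}

In Theorem~\ref{thm1}(i), one waiting vehicle per test stage was enough to serve one group. In this section, we place many groups on the same corridor and show that their storage requirements add up.

\subsection{Model and main result}

The traffic model is unchanged, and all policies are now allowed.

We also consider \emph{store-and-forward packet routing}. All packets are available at time zero and follow prescribed paths. In one step, each packet crosses at most one edge and each edge carries at most one packet. Buffers are unlimited. The \emph{congestion} $\mathsf C$ is the largest number of packets using an edge, and the \emph{dilation} $\mathsf D$ is the largest path length.

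\begin{Theorem}\label{thm2}
(i) For every $m\ge3$ and $\eps$, there are a corridor with at most $m$ links and a demand of load $1-\eps$ for which every stabilizing policy needs
\[
\Theta\ge c\log\min\{m,1/\eps\}.
\]
(ii) For infinitely many $\mathsf D$, there is a packet routing instance with $\mathsf C\le\mathsf D^{O(1)}$ in which every schedule takes at least $\mathsf C+c\,\mathsf D\log\mathsf D$ steps. The network is a directed path with every edge doubled.
\end{Theorem}

By (i), for every storage $\Theta$, some demand of load $1-\exp(-O(\Theta))$ on some corridor cannot be stabilized at all.

\subsection{Proof of Theorem~\ref{thm2}}

Fix an integer $\lambda$ with $\sum_{d\ge1}4^d2^{-\lambda d}\le c_0/2$. For a large integer $K$, use the construction of Section~\ref{sec2} with $J=\lambda K$. For $k=1,\ldots,K$, let stream $\lambda k$ be a group. Its size, its rate and the window length that we use for it are
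\[
M_k=64^{K+k},\qquad\delta_k=2^{1-\lambda k},\qquad t_k=M_k/\delta_k .
\]
Use $\ell=AM_K$ test stages. For each $k$, divide them into $M_K/M_k$ consecutive \emph{$k$-blocks} of $AM_k$ test stages.

Proposition~\ref{prp1} applies to each $k$-block, with group $k+d$ in the role of group $d$. There are at most $K64^K$ blocks in all, and each fails with probability at most $\exp(-64^K)$. We fix signs for which none fails.

\begin{Proposition}\label{prp2}
If $K$ is large and $\eps\le1/t_K$, then every schedule with rates between $(1-2\eps)a$ and $a$ has $Z\ge cK\ell$. This holds even if storage is unlimited and the common links are omitted.
\end{Proposition}

\emph{Proof:}
The proof of Lemma~\ref{lem3} used neither the storage limit nor the common links. Fix $k$ and take $t=t_k$, so that $\eps t\le1$. Take expectations in \eqref{key} and sum over the $k$-blocks.

Let $Z_k$ be the part of $Z$ contributed by group $k$. The sum of $\zeta_j$ over all test stages is at most $JZ$. For $d>0$, we have $\E\mu_d\le\delta_{k+d}t_k=2^{-\lambda d}M_k$. Lemma~\ref{lem3} therefore gives
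\[
c_0M_K\le\frac{8\ell+2Z}{\sqrt{M_k}}+\frac{16\ell+8JZ}{AM_k}+2\sum_{k'=1}^K2^{-|k'-k|}Z_{k'}+\frac{c_0}2M_K .
\]
Now sum over $k$. Since $\sum_kM_k^{-1/2}\le8^{-K}$, $\sum_k2^{-|k'-k|}\le3$ and $\sum_{k'}Z_{k'}\le Z$, we obtain
\[
\frac{c_0}{2A}K\ell\le24J8^{-K}(\ell+Z)+6Z .
\]
The claim follows because $J8^{-K}\to0$.
\QED

\emph{Proof of Theorem~\ref{thm2}:}
(i) Both $\ell$ and $t_K$ are $2^{O(K)}$. Take the largest $K$ with $18\ell\le m$ and $t_K\le1/\eps$. Then $K=\Omega(\log\min\{m,1/\eps\})$; as before, bounded values of this minimum are trivial. Lemma~\ref{lem1}(b) and Proposition~\ref{prp2} give $cK\ell\le Z\le18\ell\Theta$.

(ii) Contract the common links. This leaves a doubled path of length $\mathsf D\in[2\ell,6\ell]$. Put $\mathsf C=4t_K\mathsf D^2$, which is polynomial in $\mathsf D$. Every saturating class rate $a_r$ is a multiple of $1/(4t_K)$, so we can give class $r$ exactly $a_r\mathsf C$ packets. Each edge is then used by exactly $\mathsf C$ packets.

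Consider a schedule of $\mathsf C+\mathsf X$ steps. We may assume $\mathsf X\le\mathsf D^2$. Its rates then satisfy Proposition~\ref{prp2} with $\eps=1/t_K$. After $s$ steps, at most $2s$ packets have crossed the first hop. At least $2\mathsf C-2(\mathsf C+\mathsf X-s)=2s-2\mathsf X$ have crossed the last hop, since the rest must cross it in the remaining steps. Hence
\[
2\mathsf X\ge Z\ge cK\ell=\Omega(\mathsf D\log\mathsf D).
\]
\QED

\section{Analysis of general networks}\label{sec4}

In this section, we show that, for bounded capacity ratios, the corridor of Theorem~\ref{thm1} is the worst case for fair policies up to logarithmic factors.

\subsection{Model and main result}

The network is now arbitrary and may contain cycles. The mean inflows are known to the operator. We scale time so that all capacities lie in $[1/\kappa,1]$, and put $n=m\kappa/\eps$.

\begin{Theorem}\label{thm3}
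Every demand of load at most $1-\eps$ can be stabilized
\begin{itemize}
\item[(i)] with FIFO links, if $\Theta\ge C\sqrt{m\log n}$;
\item[(ii)] by a policy under which no vehicle is overtaken more than $\Theta$ times in a link, if $\Theta\ge C\kappa\,\eps^{-1/2}\log^2n$.
\end{itemize}
\end{Theorem}

Both policies are fair. For fixed $\kappa\ge2$, the worst-case storage for fair policies is therefore $\sqrt{\min\{m,1/\eps\}}$, up to a factor $O(\log^2n)$. For FIFO links and $\eps\le1/m$, it is $\sqrt m$, up to a factor $O(\sqrt{\log n})$.

\subsection{Proof of Theorem~\ref{thm3}}

We use the following case of Banaszczyk's theorem \cite{ban}: any finitely many vectors in $\mathbb R^N$ of Euclidean norm at most $R$ have a signed sum of maximum norm $O(R\sqrt{\log 2N})$. The halving argument of \cite{lsv} turns it into a selection result.

\begin{Lemma}\label{lem4}
Given finitely many random vectors $X_j\in\mathbb R^N$ with $\|X_j\|_2\le R$, one can choose a value $x_j$ of each so that $\|\sum_j(x_j-\E X_j)\|_\infty=O(R\sqrt{\log2N})$.
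\end{Lemma}

\emph{Proof:}
For large $q$, each $\E X_j$ is arbitrarily close to an average of $2^q$ values of $X_j$. Pair these values. Apply Banaszczyk's theorem to all the half-differences, and keep the member of each pair indicated by its sign. The sum of the averages moves by $O(2^{-q}R\sqrt{\log2N})$. Repeat until one value of each $X_j$ remains, and add the errors.
\QED

\emph{Proof of Theorem~\ref{thm3}:}
The rate vectors of load at most $1-\eps/2$ form a polytope. It contains a vector exceeding $\bar a$ in every coordinate, and its vertices have at most $m$ positive coordinates. By Lemma~\ref{lem1}(a), it suffices to serve each vertex $a$ by a periodic timetable. Long truncations of that timetable are schedules with almost the same rates.

Use an integer period $T\ge4n$, with $\lceil a_rT\rceil$ vehicles of class $r$ per period. The resulting rate $\rho_e$ on link $e$ satisfies
\begin{align}
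\rho_e\le(1-\eps/2)F_e+m/T\le F_e-\eps/(4\kappa).\label{slack}
\end{align}

(i) Take $T=\lceil4n\rceil$. Release each class at equal intervals, with an independent uniform offset. Let every vehicle stay exactly $\Delta/F_e$ in link $e$, so that the links are FIFO.

The number of entries of one class in a fixed interval takes at most two values, which are adjacent integers. There are at most $m$ classes. Apply Hoeffding's inequality to every link and every interval of the circle $\mathbb R/T\mathbb Z$ with integer endpoints. For some offsets, all these counts are within $O(\sqrt{m\log n})$ of their means, with a constant independent of $\Delta$. Counts over whole periods are exact. Hence Lemma~\ref{lem2} applies with $\Delta=O(\sqrt{m\log n})$, and each link holds at most $2\Delta$ vehicles.

(ii) We use random delays at several scales and fix them through conditional expectations, following the approach of \cite{lmr,roth}. Lemma~\ref{lem4} takes the place of the local lemma used there. Put
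\[
W=C_2\kappa\,\eps^{-1/2}\log^2n,\qquad K=\lceil\log_2m\rceil+1,\qquad w=\frac W{2(K+1)},
\]
where $C_2$ is large. Let $H\in[W/\eps,2W/\eps)$ be a power of two. Let $T$ be the least multiple of $H$ with $T\ge\max\{4n,2^{K+1}w\}$.

For each vehicle $p$ of one period, let $\varphi_p$ be uniform on $[0,T)$. For $k=0,\ldots,K$, let $f_{pk}$ be the piecewise linear function whose values at the multiples of $2^k$ are uniform on $[-2^kw,2^kw]$. These values are the \emph{variables of level $k$}, and $\varphi_p$ is a variable of level $K+1$. All variables are independent. Vehicle $p$ enters the $i$-th link of its route at time
\[
t_p(i)=\varphi_p+2Wi+\sum_{k=0}^Kf_{pk}(i)
\]
and leaves at $t_p(i+1)$. Each $f_{pk}$ has slope at most $2w$ in absolute value, so every stay lies in $[W,3W]$.

We fix the variables in $2K+1$ phases. The first phase fixes all $\varphi_p$. Then, for $k=K,\ldots,1$, one phase fixes the level $k$ variables at even multiples of $2^k$, and the next fixes those at odd multiples.

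For a link $e$ and a dyadic interval $I$ of $\mathbb R/T\mathbb Z$ with $1\le|I|\le H$, let $Y_{eI}$ be the expected number of entries into $e$ during $I$, given the variables fixed so far. Initially, $Y_{eI}=\rho_e|I|$. Give this coordinate the weight $(H/|I|)^{1/4}$.

Each entry time depends on at most one variable of the current phase. So the change of the weighted vector $Y$ during the phase has the form $\sum_j(X_j-\E X_j)$, with one term per variable. Here $X_j$ lists the weighted conditional entry probabilities on the links affected by variable $j$.

A variable of level $k\ge1$ affects at most $2^{k+1}$ links. Level $k-1$ is still random. It contributes to each entry time an independent uniform term whose range has length between $2^{k-1}w$ and $T$. Hence every interval of length $h$ has conditional probability at most $h/(2^{k-1}w)$. The probabilities of the dyadic intervals of length $h$ sum to one, so
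\[
\|X_j\|_2^2\le2^{k+1}\sum_{h=1,2,4,\ldots,H}\Big(\frac Hh\Big)^{1/2}\frac h{2^{k-1}w}\le\frac{14H}w .
\]
Apply Lemma~\ref{lem4} in each phase, with $N\le2mT$. At the end,
\[
\big|Y_{eI}-\rho_e|I|\big|\le B\,(|I|/H)^{1/4},\qquad B=O\Big(K^{3/2}\sqrt{\log(mT)/\eps}\Big).
\]
We have $K=O(\log n)$ and $\log(mT)=O(\log n+\log C_2)$. A large $C_2$ therefore ensures $W\ge8$ and $B\le W/(44\kappa)$. In particular, $B/H\le\eps/(4\kappa)$.

An interval $I$ with integer endpoints splits into at most $|I|/H$ dyadic intervals of length $H$ and at most two of each smaller length. By \eqref{slack}, its expected count is at most
\[
\rho_e|I|+B(|I|/H+11)\le F_e|I|+11B.
\]
Finally, set the level 0 variables to zero. This moves every entry by at most $w\le W/4$ from its random position. The actual count in any closed interval $I$ is thus at most
\[
F_e(|I|+2w+2)+11B\le F_e(|I|+W).
\]
By Lemma~\ref{lem2}, all services fit within the stays. At most $4W$ vehicles enter a link during any time $3W$. This bounds both the occupancy and the number of times a vehicle is overtaken.
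\QED

\section{Numerical example}\label{sec5}

We illustrate the timetable of Theorem~\ref{thm1}(i) with $J=2$ and $M=4$. The three streams have rates $1$, $1/2$ and $1/2$, and the third is a group of eight types. Table~\ref{tab} follows slots 8 to 15 through the first three stages, with $\xi_{01}=1$.

\begin{table}[ht]
\centering
\caption{Branch (L or R) taken in the first section of each stage.}\label{tab}
\medskip
\begin{tabular}{|l|cccccccc|}
\hline
Slot & 8&9&10&11&12&13&14&15\\
Stream & 3&1&2&1&3&1&2&1\\
Label & --&L&L&R&--&R&R&L\\
\hline
Calibration stage 1 & R&L&R&L&R&L&R&L\\
Calibration stage 2 & R&L&L&R&R&R&L&L\\
Test stage 1 & L&L&L&R&R&R&R&L\\
\hline
\end{tabular}
\end{table}

Each branch receives four of the eight vehicles. In the test stage, slot 12 holds type $(\beta,1)$, whose partner $(\alpha,0)$ was released in slot 0. That vehicle waits in the common link while seven others pass, and then takes slot 8.

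For general $M$, the waiting vehicle still occupies one place, but is passed by $4\sqrt M-1$ others. A fair policy cannot do this routinely unless $\Theta$ is of order $\sqrt M$. The example shows only the mechanism; it is far too small for the constants in our lower bounds to take effect.

\section{Concluding remarks}\label{sec6}

We have shown that two conclusions of the fluid analysis in \cite{jw} fail for indivisible vehicles once many merge-diverge sections are placed in series. The discharging rule can change the required storage from a constant to the square root of the corridor length. And under any rule, no fixed storage makes the nominal condition sufficient on all corridors. These are asymptotic worst-case results, and they do not contradict the two-flow setting of \cite{jw}.

Several questions are left open here. First, we have not determined whether the logarithm in Theorem~\ref{thm2} is the exact order. Second, for strictly FIFO links and $\eps\gg1/m$, our bounds do not match, because the timetable of Theorem~\ref{thm3}(ii) uses some overtaking. Third, our examples depend on fixed routes, and it would be useful to know how much route choice removes the obstruction.

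\begin{thebibliography}{99}
\bibitem{jw} L. Jin and Y. Wen, ``Behavior and management of stochastic multiple-origin-destination traffic flows sharing a common link,'' arXiv:1903.05510, 2019.
\bibitem{lmr} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O$(congestion + dilation) steps,'' \emph{Combinatorica}, vol. 14, 1994.
\bibitem{andrews} M. Andrews, A. Fern\'andez, M. Harchol-Balter, T. Leighton, and L. Zhang, ``General dynamic routing with per-packet delay guarantees of $O$(distance + 1/session rate),'' \emph{SIAM J. Comput.}, vol. 30, 2000.
\bibitem{sch} C. Scheideler, \emph{Universal Routing Strategies for Interconnection Networks}, Lecture Notes in Computer Science 1390. Springer, 1998.
\bibitem{roth} T. Rothvo\ss, ``A simpler proof for $O$(congestion + dilation) packet routing,'' arXiv:1206.3718, 2012.
\bibitem{fs} U. Feige and C. Scheideler, ``Improved bounds for acyclic job shop scheduling,'' \emph{Combinatorica}, vol. 22, 2002.
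\bibitem{mpr} A. Miller, B. Patt-Shamir, and W. Rosenbaum, ``With great speed come small buffers: Space-bandwidth tradeoffs for routing,'' arXiv:1902.08069, 2019.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{sauer} N. Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol. 13, 1972.
\bibitem{ban} W. Banaszczyk, ``Balancing vectors and Gaussian measures of $n$-dimensional convex bodies,'' \emph{Random Structures \& Algorithms}, vol. 12, 1998.
\bibitem{lsv} L. Lov\'asz, J. Spencer, and K. Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol. 7, 1986.
\end{thebibliography}
\end{document}
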